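# A bipartite planted clique barrier for joint inference on many coefficients in high-dimensional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study joint inference on $q$ regression coefficients in the presence of $d\ge n$ controls. The controls enter the outcome equation and each of the $q$ auxiliary regressions through at most $s$ terms. Wu, Narisetty and Yang (2023) obtain a Bernstein–von Mises theorem when $qs\log d=o(\sqrt n)$. We determine how far this condition can be relaxed in polynomial time, for Gaussian designs with unknown, well-conditioned covariance and $qs\log d=o(n)$. A semidefinite program gives an estimator whose error in every direction is $n^{-1/2}+q^{1/4}s/n$, up to logarithms. Our main result is a matching lower bound. Suppose that $q$, $s$ and $d\ge qs^2$ are powers of $n$. Under the bipartite planted clique conjecture, no polynomial-time estimator improves this rate by a power of $n$. The factor $q^{1/4}$ is purely computational: exhaustive search removes it, and so does naming the contrast of interest in advance. When the auxiliary regressions share a support and $d\ge n^{4/3}$, we obtain the phase diagram, in powers of $n$, for the Bernstein–von Mises property. It contains a region where the property is attainable but, under the conjecture, not by any posterior that can be sampled in polynomial time.

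**Keywords and phrases:** Bernstein–von Mises theorem, computational lower bound, high-dimensional linear model, planted clique, semidefinite programming.

## 1. Introduction

### 1.1. Problem setting

Studies with many controls often have many treatments as well. A joint posterior for the treatment effects is then attractive, because it is computed once and can afterwards be queried about any contrast. Consider the model

$$
Y=X\theta+Z\eta+\varepsilon,\qquad X=Z\Gamma+\omega. \tag{1.1}
$$

Here $X$ is $n\times q$, $Z$ is $n\times d$, and $\theta\in\mathbb R^q$ is the parameter of interest. The vector $\eta$ and every column of $\Gamma$ have at most $s$ nonzero entries. The noise $\varepsilon\sim N(0,I_n)$ has known variance, scaled to one.

Wu, Narisetty and Yang (2023) show that their conditional Bayesian posterior approaches

$$
\Pi^*=N\big(\theta+(\omega^T\omega)^{-1}\omega^T\varepsilon,\ (\omega^T\omega)^{-1}\big) \tag{1.2}
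$$

in total variation when $qs\log d=o(\sqrt n)$. They allow $q$ to grow and they obtain their posterior by sampling. We ask how large $q$ and $s$ can be if a distribution close to $\Pi^*$ is to be sampled in polynomial time.

### 1.2. Existing approaches

For one coefficient, debiasing and double selection give root-$n$ inference when $s\log d=o(\sqrt n)$ (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014; Belloni, Chernozhukov and Hansen, 2014). Cai and Guo (2017) show that this condition is essentially necessary. Bayesian counterparts include Yang (2019), Castillo et al. (2024) and Chen, Fang and Liu (2025).

Stacking $q$ debiased coordinates gives a remainder that is negligible in Euclidean norm when $qs^2\log^2d=o(n)$. Mitra and Zhang (2016) point out this inflation by the factor $q$ and reduce it under group sparsity, which is not assumed here.

Computational lower bounds based on planted cliques are known for sparse principal components, submatrix detection and sparse canonical correlations (Berthet and Rigollet, 2013b; Ma and Wu, 2015; Gao, Ma and Zhou, 2017). For regression inference, the closest work we know is Xie and Huang (2026), who give computational barriers for testing one linear functional with a given loading vector. The barrier below has a different source. In our model every given contrast is easy, and the difficulty lies in serving all contrasts at once.

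### 1.3. Why joint inference is harder

The following heuristic explains the exponent $1/4$. Suppose that $s$ controls are correlated, at the noise level $n^{-1/2}$, with the outcome and with the same $\kappa$ treatments. Ignoring these controls biases each of the $\kappa$ coefficients by about $s/n$. Along one unknown direction the bias is therefore $\sqrt\kappa\,s/n$.

Such a control can be recognized from its $q$ sample correlations with the treatments only when $\kappa$ exceeds $\sqrt q$. Below that level, the confounders form a hidden $s\times\kappa$ block in the matrix $Z^TX$, and finding them resembles finding a planted biclique. Taking $\kappa\approx\sqrt q$ suggests a bias of $q^{1/4}s/n$.

### 1.4. Our contributions

Theorem 2 turns this heuristic into a reduction. It assumes only that an estimator is accurate with probability $3/4$ in each fixed direction. Hence it applies to a draw from any posterior with the Bernstein–von Mises property, whatever the prior and the sampler.

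The main difficulty is that the bias can be far smaller than the Euclidean estimation error $\sqrt{q/n}$, so one estimate reveals little about the hidden direction. We show that the span of far fewer than $q$ independent estimates captures half of that direction. Projecting fresh data on this span then exposes the biclique.

Theorem 1 gives a matching polynomial-time procedure for Gaussian designs. We also record the statistical limits, which follow from standard arguments, as the benchmark for the gap. For $q=s=n^x$ and $d\ge n^{4/3}$, the existing theorem covers $x<1/4$. The polynomial-time threshold is $x=2/5$ under the conjecture, and the statistical threshold is $x=1/2$.

Section 2 presents the method and the results, Section 3 contains the proofs, and Section 4 discusses limitations.

## 2. Methodology and results

Throughout, $d\ge n$ and $L=\log d$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1,\|\cdot\|_{\max}$ for entrywise norms. Constants $C$, and those hidden in $\lesssim$, depend only on the constant $M$ of Assumption 1 below.

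### 2.1. Methodology

Let $\hat\eta$ be the Lasso estimator obtained after projecting $X$ out of $Y$ and $Z$, with penalty level a large constant times $\sqrt{L/n}$. For a candidate matrix $\Gamma'$, put $R=Z^T(X-Z\Gamma')$. Let $\hat\Gamma$ minimize $\|\Gamma'\|_1$ subject to

$$
\|R\|_{\max}\le C_1\sqrt{nL} \tag{2.1}
$$

and, for some symmetric matrix $E$,

$$
RR^T\preceq Mq\,Z^TZ+E,\qquad \|E\|_{\max}\le C_1n(\sqrt{qL}+L). \tag{2.2}
$$

Here $C_1$ is a sufficiently large constant. Since $R$ is affine in $\Gamma'$, a Schur complement makes this a semidefinite program.

Constraint (2.1) is that of the Dantzig selector (Candès and Tao, 2007). Constraint (2.2) borrows the dual certificate for sparse eigenvalues from d'Aspremont et al. (2007) and Berthet and Rigollet (2013a).

For comparison, the *exhaustive version* replaces (2.2) by

$$
\max_{|S|\le s}\|R_{S,\cdot}\|\le C_1\sqrt{n(q+sL)}, \tag{2.3}
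$$

where $R_{S,\cdot}$ consists of the rows of $R$ in $S$.

In either version, put $\tilde\omega=X-Z\hat\Gamma$ and

$$
A^T=(\tilde\omega^TX)^{-1}\tilde\omega^T,\qquad
\hat\theta=A^T(Y-Z\hat\eta),\qquad
\hat\Pi=N(\hat\theta,A^TA). \tag{2.4}
$$

The output is arbitrary if the program is infeasible or the inverse does not exist. The distribution $\hat\Pi$ is the flat-prior quasi-posterior with density proportional to $\exp\{-\|P(Y-Z\hat\eta-X\theta)\|^2/2\}$, where $P$ projects on the columns of $\tilde\omega$.

### 2.2. Theoretical results

**Assumption 1.** The rows of $Z$ and $\omega$ are i.i.d. $N(0,\Sigma)$ and $N(0,\Omega)$, respectively, and $Z,\omega,\varepsilon$ are independent. For a fixed $M\ge2$, the eigenvalues of the unknown matrices $\Sigma$ and $\Omega$ lie in $[1/M,M]$, and $\|\Gamma\|\le M$.

Let $\mathcal P$ be the class of laws satisfying (1.1), its sparsity conditions and Assumption 1. Let $\mathcal P_0$ be the subclass in which $\Gamma$ has at most $s$ nonzero rows. All our lower bounds hold on the smaller class $\mathcal P_0$.

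For a possibly randomized estimator $T$, define its error in the worst direction by

$$
\mathcal R(T;\mathcal P)=\inf\Big\{r:\ \sup_{P\in\mathcal P}\ \sup_{\|v\|=1}P\big(|v^T(T-\theta)|>r\big)\le\tfrac14\Big\}.
$$

For a data-dependent distribution $\Pi$, define

$$
\mathcal B(\Pi)=\sup_{P\in\mathcal P_0}E_P\|\Pi-\Pi^*\|_{TV}.
$$

The Bernstein–von Mises property is $\mathcal B(\Pi)\to0$.

**Theorem 1 (Upper bounds).** *Suppose that $\rho_n=\sqrt{qsL/n}\to0$. Put $b_n=s\{L(\sqrt{qL}+L)/n\}^{1/2}$ for the semidefinite version and $b_n=sL/\sqrt n$ for the exhaustive version. Then, for large $n$,*

$$
\mathcal R(\hat\theta;\mathcal P)\lesssim n^{-1/2}(1+b_n).
$$

*Moreover, uniformly over $\mathcal P$,*

$$
E\|\hat\Pi-\Pi^*\|_{TV}\lesssim\rho_n+b_n+\sqrt{q/n}\,\|\Gamma\|_F+o(1).
$$

*In particular, $\mathcal B(\hat\Pi)\to0$ if $b_n\to0$.*

The computational lower bound rests on the following problem. Under the null hypothesis, an $N_1\times N_2$ matrix has independent Bernoulli$(1/2)$ entries. Under the alternative, a uniformly random $k_1\times k_2$ submatrix is then set to one.

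**Assumption 2 (Bipartite planted clique).** Suppose that $\log N_1\asymp\log N_2\to\infty$ and $k_i\le N_i^{1/2-\zeta}$ for $i=1,2$ and a fixed $\zeta>0$. Then no randomized polynomial-time test has both error probabilities tending to zero.

This is a weak form of the bipartite planted clique conjecture of Brennan and Bresler (2020). As is customary, arithmetic operations and Gaussian draws have unit cost; see Ma and Wu (2015) for discretization. From now on, the exponents $a,b,c$ refer to

$$
s=\lfloor n^a\rfloor,\qquad q=\lfloor n^b\rfloor,\qquad d=\lfloor n^c\rfloor.
$$

**Theorem 2 (Computational lower bound).** *Let $a,b>0$, $a+b<1$ and $c\ge\max(1,2a+b)$. Suppose that a randomized polynomial-time estimator $T$ satisfies*

$$
\mathcal R(T;\mathcal P_0)\le n^{-\zeta}\,\frac{q^{1/4}s}{n}
$$

*for some fixed $\zeta>0$ and all large $n$. Then Assumption 2 is false.*

The next result shows that the barrier disappears when the contrast is specified first.

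**Proposition 1 (One contrast).** *Suppose that $q+sL=o(n)$. Given a unit vector $v$, one can compute in polynomial time an estimator of $v^T\theta$ with error $O_P(n^{-1/2}+sL/n)$, uniformly over $v$ and $\mathcal P$.*

The remaining boundaries are statistical.

**Proposition 2 (Statistical lower bounds).**

1. *If $q+s=o(n)$ and $s^2=o(d)$, every estimator satisfies $\mathcal R(T;\mathcal P_0)\gtrsim n^{-1/2}+s/n$ for large $n$.*
2. *If $q,s\le n$ and $qs/n\to\infty$, every $\Pi$ satisfies $\mathcal B(\Pi)\ge1/2-o(1)$.*

In the range of Theorem 2, these results identify both optimal rates for $\mathcal R$ up to factors $n^{o(1)}$. The rate is $n^{-1/2}+s/n$ among all estimators. Under Assumption 2, it is $n^{-1/2}+q^{1/4}s/n$ among polynomial-time estimators.

**Corollary 1 (Phase diagram).** *Let $0<a,b<1$ and $c\ge4/3$.*

1. *If $a+b<1$ and $4a+b<2$, some $\Pi$ that can be sampled in polynomial time has $\mathcal B(\Pi)\to0$.*
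2. *If $a+b<1$, $a<1/2$ and $4a+b>2$, some $\Pi$ has $\mathcal B(\Pi)\to0$. Under Assumption 2, no such $\Pi$ can be sampled in polynomial time.*
3. *If $a>1/2$ or $a+b>1$, no $\Pi$ has $\mathcal B(\Pi)\to0$.*

**Remark 1.** The hard region is the open triangle with vertices $(a,b)=(1/2,0)$, $(1/2,1/2)$ and $(1/3,2/3)$. Inside it, Proposition 1 gives root-$n$ estimation of any given contrast in polynomial time. Yet under Assumption 2, no polynomial-time vector $T$ makes $v^TT$ root-$n$ consistent uniformly in $v$.

**Remark 2.** The lower bound applies to the law of the output of any polynomial-time sampler. Under Assumption 2, if an exact posterior has the Bernstein–von Mises property in the hard region, no Markov chain algorithm can approximate it in total variation in polynomial time, uniformly over $\mathcal P_0$.

### 2.3. Comparison with existing conditions

The table omits logarithmic factors. Its second row is the condition for a stacked debiased estimator to have Euclidean remainder $o_P(n^{-1/2})$.

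| Method | Condition | Range when $q=s=n^x$ |
|---|---|---|
| Wu, Narisetty and Yang (2023) | $q^2s^2\ll n$ | $x<1/4$ |
| Coordinatewise debiasing | $qs^2\ll n$ | $x<1/3$ |
| Semidefinite version | $qs+\sqrt q\,s^2\ll n$ | $x<2/5$ |
| Exhaustive version | $qs+s^2\ll n$ | $x<1/2$ |

The theorem of Wu, Narisetty and Yang (2023) also covers non-Gaussian designs, given contraction of the nuisance posteriors. Theorem 1 is restricted to Gaussian designs. For the lower bounds, this restriction only strengthens the conclusions.

## 3. Technical proofs

We use Bernstein's inequality and standard bounds on Gaussian singular values (Vershynin, 2018). In particular, an $m_1\times m_2$ standard Gaussian matrix has norm at most $\sqrt{m_1}+\sqrt{m_2}+x$ with probability at least $1-e^{-x^2/2}$. In Sections 3.1 and 3.2, "with high probability" means with probability $1-o(1)$ uniformly over $\mathcal P$.

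### 3.1. Proof of Theorem 1

*Step 1: the design.* By Theorem 1 of Raskutti, Wainwright and Yu (2010), with high probability,

$$
\|Zx\|^2/n\ge C^{-1}\|x\|^2-C(L/n)\|x\|_1^2\qquad\text{for all }x. \tag{3.1}
$$

Since $q+sL=o(n)$, the singular value bounds and a union bound also give, with high probability,

$$
\|X\|+\|\omega\|+\max_{|S|\le s}\|Z_S\|\lesssim\sqrt n,\qquad \omega^T\omega\succeq \frac{n}{2M}I_q. \tag{3.2}
$$

The restriction of $Z$ to the column space of $\Gamma$ has norm $O(\sqrt n)$. The column space of $Z\Gamma$ has dimension at most $q$ and is independent of $\omega$. Therefore, with high probability,

$$
\|\omega^TZ\Gamma\|\lesssim\sqrt{n(q+L)},\qquad
\|\omega^TZ\Gamma\|_F\lesssim\sqrt{n(q+L)}\,\|\Gamma\|_F. \tag{3.3}
$$

*Step 2: the true $\Gamma$ is feasible.* At $\Gamma'=\Gamma$ we have $R=Z^T\omega$. Condition on $Z$. The entries of $R$ are centred Gaussian with variance $O(n)$, which gives (2.1) with high probability.

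Write $\omega=W\Omega^{1/2}$ with $W$ standard Gaussian. Then

$$
RR^T\preceq MZ^TWW^TZ=Mq\,Z^TZ+E,\qquad E=M(Z^TWW^TZ-qZ^TZ).
$$

Each entry of $E$ is a sum of $q$ independent centred variables with sub-exponential norm $O(n)$. Bernstein's inequality and a union bound give (2.2).

For (2.3), let $Q_S$ be an orthonormal basis of the column space of $Z_S$. Then $\|Z_S^T\omega\|\lesssim\sqrt n\,\|Q_S^TW\|$. Apply the Gaussian norm bound with $x=2\sqrt{sL}$ to each of the at most $d^s$ sets of size $s$.

*Step 3: the nuisance errors.* Put $\Delta=\hat\Gamma-\Gamma$. Since $\|\hat\Gamma\|_1\le\|\Gamma\|_1$ and $\Gamma$ has at most $qs$ nonzero entries, $\|\Delta\|_1\le2\sqrt{qs}\,\|\Delta\|_F$. Summing (3.1) over the columns of $\Delta$ gives

$$
\|Z\Delta\|_F^2/n\ge(C^{-1}-4C\rho_n^2)\|\Delta\|_F^2.
$$

Both $\Gamma$ and $\hat\Gamma$ satisfy (2.1), so $\|Z\Delta\|_F^2\le2C_1\sqrt{nL}\,\|\Delta\|_1$. Combining these inequalities yields

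$$
\|\tilde\omega-\omega\|_F=\|Z\Delta\|_F\lesssim\sqrt n\,\rho_n. \tag{3.4}
$$

After projecting out $X$ and rotating, the regression defining $\hat\eta$ has $n-q$ independent Gaussian rows. Their covariance is

$$
\Sigma_1=(\Sigma^{-1}+\Gamma\Omega^{-1}\Gamma^T)^{-1},
$$

whose eigenvalues are bounded above and below. Put $\delta=\hat\eta-\eta$. The standard Lasso bounds (Bickel, Ritov and Tsybakov, 2009; Raskutti, Wainwright and Yu, 2010) give, with high probability,

$$
\|\delta\|\lesssim\sqrt{sL/n},\qquad \|\delta\|_1\lesssim s\sqrt{L/n}. \tag{3.5}
$$

For any matrix $D$ with $d$ columns, splitting $\delta$ into blocks of $s$ entries in decreasing order of magnitude gives

$$
\|D\delta\|\le\max_{|S|\le s}\|D_S\|\,\big(\|\delta\|+\|\delta\|_1/\sqrt s\big). \tag{3.6}
$$

In particular, $\|Z\delta\|^2\lesssim sL$.

*Step 4: the remainder.* Let $H=\tilde\omega^TX/n$ and $H_0=\omega^T\omega/n$. Then

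$$
H-H_0=\{(\tilde\omega-\omega)^TX+\omega^TZ\Gamma\}/n.
$$

By (3.2)–(3.4) and $\|\Gamma\|_F\le M\sqrt q$,

$$
\|H-H_0\|\lesssim\rho_n,\qquad
\|H-H_0\|_F\lesssim\rho_n':=\rho_n+\sqrt{q/n}\,\|\Gamma\|_F. \tag{3.7}
$$

Thus $H^{-1}$ is bounded, and the eigenvalues of $nA^TA$ are bounded above and below. Since $A^TX=I_q$,

$$
\hat\theta-\theta=A^T\varepsilon-H^{-1}\tilde\omega^TZ\delta/n. \tag{3.8}
$$

Under (2.2),

$$
\|\tilde\omega^TZ\delta\|^2\le Mq\|Z\delta\|^2+\|E\|_{\max}\|\delta\|_1^2
\lesssim qsL+s^2L(\sqrt{qL}+L).
$$

Under (2.3), inequality (3.6) gives instead $\|\tilde\omega^TZ\delta\|^2\lesssim(q+sL)sL$. In both cases, the last term of (3.8) has norm $O(n^{-1/2}(\rho_n+b_n))$.

The matrix $A$ depends only on $(X,Z)$. Given the design, $v^TA^T\varepsilon$ is therefore centred Gaussian with variance $O(1/n)$. This proves the bound on $\mathcal R$.

*Step 5: total variation.* Put $A_0=\omega H_0^{-1}/n$, so that $\Pi^*=N(\theta+A_0^T\varepsilon,A_0^TA_0)$. By (3.4) and (3.7), $\sqrt n\,\|A-A_0\|_F\lesssim\rho_n'$. Consequently,

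$$
n\|A^TA-A_0^TA_0\|_F\lesssim\rho_n',\qquad
\sqrt n\,E\big(\|(A-A_0)^T\varepsilon\|\mid X,Z\big)\lesssim\rho_n'.
$$

Suppose that $nV_1$ and $nV_2$ have eigenvalues bounded above and below. The Gaussian Kullback–Leibler formula and Pinsker's inequality give

$$
\|N(m_1,V_1)-N(m_2,V_2)\|_{TV}\lesssim\sqrt n\,\|m_1-m_2\|+n\|V_1-V_2\|_F.
$$

Together with (3.8), this proves the second bound. On $\mathcal P_0$ we have $\|\Gamma\|_F\le M\sqrt s$, so $\rho_n'\lesssim\rho_n$. ∎

### 3.2. Proof of Proposition 1

We use a version of the program of Javanmard and Montanari (2014). Let $h\in\mathbb R^n$ minimize $\|h\|$ subject to

$$
X^Th=v,\qquad \|Z^Th\|_{\max}\le C\sqrt{L/n}.
$$

To check feasibility, write $Z=XF+Z'$, where $\|F\|\lesssim1$ and $Z'$ is independent of $X$ with $N(0,\Sigma_1)$ rows. Put $y=\Sigma_1^{-1}F^Tv$, let $P_X$ project on the columns of $X$, and define

$$
h_0=X(X^TX)^{-1}v-\frac{(I-P_X)Z'y}{n-q}.
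$$

Then $X^Th_0=v$, and $\|h_0\|\lesssim n^{-1/2}$ with high probability. Also,

$$
Z^Th_0=Z'^TX(X^TX)^{-1}v+\Big\{\Sigma_1-\frac{Z'^T(I-P_X)Z'}{n-q}\Big\}y.
$$

Given $X$, the first term has centred Gaussian entries of variance $O(1/n)$. The entries of the second are centred averages of $n-q$ independent sub-exponential variables. Hence $h_0$ is feasible with high probability.

The estimator $h^T(Y-Z\hat\eta)$ has error $h^T\varepsilon-h^TZ\delta$. The first term is $O_P(n^{-1/2})$. The second is $O_P(sL/n)$ by (3.5), which needs only $q+sL=o(n)$. ∎

### 3.3. Embedding a hidden submatrix in a regression

The following instances extend to many treatments the type of sparse covariance perturbation used by Ren et al. (2015) and Cai and Guo (2017).

**Lemma 1.** *Let $q=o(n)$, $0<\mu\le1$ and $\beta=\mu/(3\sqrt n)$. Let $u\in\{0,1\}^d$ have $m\le s$ nonzero entries. Let $w=(w_X^T,1)^T$, where $w_X\in\{0,\pm1\}^q$ has $\kappa$ nonzero entries. Assume that $\beta^2m(\kappa+1)\le1$, and put*

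$$
G=\mu uw^T+N,
$$

*where $N$ is a standard Gaussian $d\times(q+1)$ matrix.*

*There is a randomized polynomial-time map from $G$ and a number $m_0\ge0$ to data $(X,Y,Z)$, which does not use $u$ or $w$. Its output is within total variation distance $e^{-n/2}+C\sqrt n\,\beta^2|m-m_0|$ of a law in $\mathcal P_0$ with*

$$
\theta=-\frac{\beta^2m\sqrt{1+\beta^2m_0}}{1+\beta^2m}\,w_X. \tag{3.9}
$$

*Proof.* Draw a standard Gaussian $n\times(q+1)$ matrix $V=(X,Y')$. With probability at least $1-e^{-n/2}$, we have $\|V\|\le3\sqrt n$. Outside this event the output is arbitrary. On it, set

$$
Z=\frac{VG^T}{3\sqrt n}+\Big(I_n-\frac{VV^T}{9n}\Big)^{1/2}N',\qquad
Y=\sqrt{1+\beta^2m_0}\;Y',
$$

where $N'$ is an independent standard Gaussian $n\times d$ matrix.

Given $V$, the columns of $Z$ are independent with covariance $I_n$, and the mean of $Z$ is $\beta Vwu^T$. Up to the exceptional event, the rows are therefore i.i.d. and satisfy

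$$
Z_i=\beta u\,(w_X^TX_i+Y_i')+N(0,I_d).
$$

Put $x=\beta^2m(\kappa+1)\le1$. Gaussian conditioning gives

$$
\Sigma=I_d+\beta^2(\kappa+1)uu^T,\qquad
\Gamma=\frac{\beta uw_X^T}{1+x},\qquad
\Omega=I_q-\frac{\beta^2m\,w_Xw_X^T}{1+x}.
$$

These matrices satisfy Assumption 1 with $M=2$, and $\Gamma$ has at most $m$ nonzero rows. Completing the square in $Y_i'$ gives

$$
Y_i'\mid X_i,Z_i\sim N\Big(\frac{\beta u^TZ_i-\beta^2m\,w_X^TX_i}{1+\beta^2m},\ \frac1{1+\beta^2m}\Big).
$$

Thus $\eta$ is $m$-sparse and $\theta$ is given by (3.9). The noise variance of $Y$ differs from one by at most $\beta^2|m-m_0|$. Changing it to one moves the law of the sample by at most $C\sqrt n\,\beta^2|m-m_0|$ in total variation. ∎

### 3.4. Proof of Theorem 2

We first show that accuracy in each fixed direction forces a small span of estimates to capture the signal.

**Lemma 2.** *Let $q\ge3$ and let $v\in\mathbb R^q$ be a unit vector. Let $T_1,\dots,T_K$ be independent random vectors. Suppose that there are numbers $t_i\ge t\ge4r>0$ such that, for every $i$ and every unit vector $y$,*

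$$
P\big(|y^T(T_i+t_iv)|>r\big)\le0.26.
$$

*Let $P_K$ project on the span of $T_1,\dots,T_K$. If $K/(1+\sqrt q\,r/t)^2\to\infty$, then $\|P_Kv\|^2\ge1/2$ with probability tending to one.*

*Proof.* Put $e_i=T_i+t_iv$, and let $U$ be an independent uniform unit vector. The density of $\sqrt q\,U_1$ is at most $(2\pi)^{-1/2}$. Hence, for any fixed $e$,

$$
P\big(|U^Te|\ge\|e\|/(10\sqrt q)\big)\ge0.9.
$$

Averaging the hypothesis over $y=U$ gives

$$
P(\|e_i\|>10\sqrt q\,r)\le0.26/0.9<0.3.
$$

Let $P_i$ project on the span of $T_1,\dots,T_i$, with $P_0=0$, and put $v_i=v-P_iv$. Call step $i$ successful if

$$
|v_{i-1}^Te_i|\le r\qquad\text{and}\qquad\|e_i\|\le10\sqrt q\,r.
$$

The vector $v_{i-1}$ has norm at most one and is independent of $e_i$. Each step is therefore successful with conditional probability at least $2/5$.

Suppose that step $i$ is successful and $\|v_{i-1}\|^2>1/2$. Since $v_{i-1}^Tv=\|v_{i-1}\|^2$,

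$$
|v_{i-1}^TT_i|\ge t_i/2-r\ge t_i/4.
$$

It follows that

$$
\|v_{i-1}\|^2-\|v_i\|^2
=\frac{(v_{i-1}^TT_i)^2}{\|(I-P_{i-1})T_i\|^2}
\ge\frac{(t_i/4)^2}{(t_i+10\sqrt q\,r)^2}
\ge\frac1{16(1+10\sqrt q\,r/t)^2}.
$$

The norms $\|v_i\|$ are nonincreasing. Thus $\|v_K\|^2>1/2$ implies that there were at most $8(1+10\sqrt q\,r/t)^2=o(K)$ successful steps. The number of successful steps stochastically dominates a Binomial$(K,2/5)$ variable, so this event has probability tending to zero. ∎

*Step 1: the biclique instance.* Put $r=2n^{-\zeta}q^{1/4}s/n$ and $\nu=\min(\zeta,b)/4$. Define

$$
\kappa=\lfloor\sqrt q\,n^{-\nu}\rfloor,\qquad
K=\lceil qn^{-3\nu}\rceil,\qquad
m_0=\lfloor s/2\rfloor,\qquad
\mu=1/\log n.
$$

Both $\kappa$ and $K$ grow as positive powers of $n$. Take a bipartite planted clique instance with

$$
N_1=(K+1)d,\quad k_1=(K+1)m_0,\qquad N_2=q+1,\quad k_2=\kappa+1.
$$

Since $c\ge2a+b$, we have $k_1^2/N_1\lesssim n^{-3\nu}$. Also $k_2^2/N_2\lesssim n^{-2\nu}$. Assumption 2 therefore applies to these sizes.

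*Step 2: Gaussian entries.* We use the device of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018). Let $\phi_\mu$ be the $N(\mu,1)$ density. Replace each entry equal to one by a draw from $\phi_\mu$. Replace each zero by a draw from the density proportional to $(2\phi_0-\phi_\mu)_+$, which can be sampled by rejection from $\phi_0$.

A planted entry becomes exactly $N(\mu,1)$. A Bernoulli$(1/2)$ entry becomes $N(0,1)$ up to a total variation error of at most

$$
\int(\phi_\mu-2\phi_0)_+\le P\{N(\mu,1)>(\log2)/\mu\}\le\exp(-C^{-1}\log^2n).
$$

There are polynomially many entries, so the total error is $o(1)$. From now on we treat the matrix as exactly Gaussian, given the planted sets.

*Step 3: the test.* Split the rows into $K+1$ blocks of $d$ rows. For each of the $q+1$ columns in turn, do the following.

1. Move that column to the last position.
2. Apply the map of Lemma 1 independently to each of the first $K$ blocks.
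3. Run $T$ on the resulting data sets, obtaining $T_1,\dots,T_K$. Let $P_K$ project on their span.
4. For each row of the last block, let $g\in\mathbb R^q$ be its first $q$ entries. Reject the null hypothesis if

$$
\|P_Kg\|^2>\operatorname{rank}(P_K)+2\sqrt K\log n+2\log^2n. \tag{3.10}
$$

If no column and no row lead to rejection, accept. This test runs in polynomial time.

*Step 4: the null hypothesis.* The last block is independent of $P_K$. Given $P_K$, the statistic in (3.10) is chi-squared with at most $K$ degrees of freedom. We use the inequality

$$
P(\chi_j^2>j+2\sqrt{jx}+2x)\le e^{-x}
$$

of Laurent and Massart (2000). It bounds the probability of rejection by $(q+1)d\,e^{-\log^2n}\to0$.

*Step 5: the alternative.* The number $m_i$ of planted rows in block $i$ is hypergeometric with mean $m_0$. By Chernoff's bound, with probability tending to one,

$$
|m_i-m_0|\le\sqrt s\log n\qquad\text{for all }i\le K+1.
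$$

Condition on planted sets with this property. Then $s/3\le m_i\le s$ for large $n$, and the blocks are independent.

Consider a pass of the test in which the last column is planted. Let $w_X$ be the indicator of the other $\kappa$ planted columns, and put $v=w_X/\sqrt\kappa$. Because $a+b<1$,

$$
\beta^2s(\kappa+1)\to0,\qquad \sqrt n\,\beta^2\sqrt s\log n\to0.
$$

By Lemma 1, data set $i$ is within $o(1)$, uniformly in $i$, of a law in $\mathcal P_0$ with $\theta=-t_iv$. Here

$$
t_i\ge t:=\beta^2s\sqrt\kappa/4.
$$

The guarantee on $T$ now gives the probability hypothesis of Lemma 2. The $o(1)$ error is absorbed in $0.26$ separately for each data set, so it does not accumulate over blocks.

Since $\zeta\ge4\nu$,

$$
r/t\lesssim n^{-\zeta+\nu/2}\log^2n=o(n^{-3\nu}).
$$

Therefore $t\ge4r$ for large $n$, and

$$
\frac{K}{(1+\sqrt q\,r/t)^2}\gtrsim\min(K,n^{3\nu})\to\infty.
$$

Lemma 2 shows that $\|P_Kv\|^2\ge1/2$ with probability tending to one.

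A planted row of the last block has $g\sim N(\mu\sqrt\kappa\,v,I_q)$, independently of $P_K$. The statistic $\|P_Kg\|^2$ is then noncentral chi-squared with noncentrality $\lambda\ge\mu^2\kappa/2$. Its mean is $\operatorname{rank}(P_K)+\lambda$, and its variance is at most $2K+4\lambda$. Finally,

$$
\mu^2\kappa\asymp\frac{\sqrt q\,n^{-\nu}}{\log^2n}
\gg\sqrt q\,n^{-3\nu/2}\log n+\log^2n
\asymp\sqrt K\log n+\log^2n.
$$

By Chebyshev's inequality, (3.10) holds for this row with probability tending to one. Both error probabilities of the test thus tend to zero, contradicting Assumption 2. ∎

### 3.5. Proof of Proposition 2

*Part 1.* Take $\Gamma=0$, $\eta=0$ and identity covariances. Compare $\theta=0$ with $\theta=e_1/(2\sqrt n)$, where $e_1$ is the first coordinate vector. Pinsker's inequality bounds their total variation distance by $1/4$. Hence $\mathcal R\ge1/(4\sqrt n)$.

For the second term we follow the mixture argument of Cai and Guo (2017). Apply Lemma 1 with $\mu=1$, $m=m_0=s$ and $w_X=\pm e_1$. Let the support $S$ of $u$ be uniformly random, and let $S'$ be an independent copy. For either sign, the chi-squared divergence of the law of $G$ from pure noise is

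$$
Ee^{2|S\cap S'|}-1\le\exp\{(e^2-1)s^2/d\}-1\to0.
$$

The two resulting mixtures of regression laws are therefore at total variation distance $o(1)$. By (3.9), they have $\theta_1=\mp t$ with $t\asymp s/n$. If $\mathcal R<t$, the sign of the first coordinate of $T$ would distinguish them with both error probabilities at most $1/4$, which is impossible.

*Part 2.* Take $\theta=0$, $\Gamma=0$ and identity covariances, so that $\omega=X$. On a fixed set $S$ of size $s$, give $\eta_S$ the prior $N(0,I_s/n)$, and set the other coordinates to zero. The oracle distribution is

$$
\Pi^*_\eta=N\big((X^TX)^{-1}X^T(Y-Z\eta),\ (X^TX)^{-1}\big).
$$

Let $\eta,\eta'$ be independent posterior draws. With probability tending to one, their posterior covariance on $S$ satisfies

$$
(nI+Z_S^TZ_S)^{-1}\succeq I/(10n).
$$

Put $Q=X(X^TX)^{-1/2}$. The Mahalanobis distance between the centres of $\Pi^*_\eta$ and $\Pi^*_{\eta'}$ is $\|\xi\|$, where $\xi=Q^TZ_S(\eta_S-\eta_S')$.

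Given the data, $\xi$ is centred Gaussian with total variance $\tau\ge\|Q^TZ_S\|_F^2/(5n)$. Since $\|Q^TZ_S\|_F^2\sim\chi^2_{qs}$, we have $\tau\to\infty$ in probability. Moreover,

$$
E(e^{-\|\xi\|^2/2}\mid\text{data})\le(1+\tau)^{-1/2}.
$$

Hence $\|\xi\|\to\infty$ in probability, and $E\|\Pi^*_\eta-\Pi^*_{\eta'}\|_{TV}\to1$. By the triangle inequality, this expectation is at most $2\mathcal B(\Pi)$. ∎

### 3.6. Proof of Corollary 1

The existence statements follow from Theorem 1. The case $a+b>1$ is part 2 of Proposition 2.

For the remaining statements, suppose that $\mathcal B(\Pi)\to0$, and let $T$ be one draw from $\Pi$. Given $\omega$, a draw from $\Pi^*$ has law $N(\theta,2(\omega^T\omega)^{-1})$. Since $q=o(n)$, we have $\omega^T\omega\succeq nI/(2M)$ with probability tending to one. Chebyshev's inequality then gives

$$
\mathcal R(T;\mathcal P_0)\le8\sqrt{M/n} \tag{3.11}
$$

for large $n$. This bound persists when $s$ is decreased, because the class shrinks.

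If $a>1/2$, decrease $a$ to a value in $(1/2,2/3)$. Then $s^2=o(d)$, and (3.11) contradicts part 1 of Proposition 2.

In the hard region, $a+b<1$ and $4a+b>2$ imply $b<2/3$. On the line $4a+b=2$ we have $2a+b=1+b/2<4/3$. We can therefore decrease $a$ so that $4a+b>2$ and $2a+b\le4/3\le c$. Then $q^{1/4}s/n$ exceeds $n^{-1/2}$ by a power of $n$. If $\Pi$ can be sampled in polynomial time, (3.11) and Theorem 2 show that Assumption 2 is false. ∎

## 4. Discussion

For the Gaussian designs considered here, the condition $qs\ll\sqrt n$ can be relaxed in polynomial time to $qs+\sqrt q\,s^2\ll n$, up to logarithms. Under the bipartite planted clique conjecture and for $d\ge n^{4/3}$, no further improvement by a power of $n$ is possible. The term $\sqrt q\,s^2$ is the cost of protecting every contrast against a confounding direction that cannot be found efficiently.

The results have several limits. The reduction uses unbalanced bicliques, and we do not know how to derive it from the ordinary planted clique conjecture. It also uses that the covariance of the controls is unknown, although in the hard instances this covariance tends to the identity in operator norm. We have not determined the logarithmic factors on the boundaries, or the computational Bernstein–von Mises threshold for all $d$ between $n$ and $n^{4/3}$. Finally, we use one sparsity bound for both regressions, and the threshold may change when the columns of $\Gamma$ are much sparser than $\eta$.
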